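# Approximation Schemes for the k-Level Facility Location Problem on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-level facility location problem with arbitrary opening costs on undirected edge-weighted graphs that exclude a fixed minor $K_r$, $r\ge4$. Planar graphs are the main example. For every fixed $\varepsilon>0$ we give a deterministic $(1+\varepsilon)$-approximation algorithm that runs in time $2^{O(\min\{k,\log N\}^{r+3})}N^{O(1)}$ on instances of size $N$. This is polynomial for every fixed $k$, and even for $k\le(\log N)^{1/(r+3)}$. It is quasi-polynomial for any number of levels. To our knowledge, the best earlier guarantees on planar graphs were those for general metrics, which range from 1.77 for two levels to 3 for unbounded $k$. Our main tool, valid in every metric, refines the path reduction of Ageev, Ye, and Zhang. It loses a factor of $1+\varepsilon$ instead of 3 and splits each service path into polylogarithmically many pieces, however large $k$ is. We also prove that when $k$ is part of the input, the problem is strongly NP-hard already on stars.

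## 1 Introduction

An instance of the $k$-level facility location problem ($k$-LFLP) consists of a set $D$ of $n$ demand sites, disjoint nonempty sets of facilities $\mathcal F_1,\dots,\mathcal F_k$, and an opening cost $f_i\ge0$ for each $i\in\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_k$. A solution opens a set $X\subseteq\mathcal F$ and gives each $j\in D$ a *service path* $(i_1(j),\dots,i_k(j))$ with $i_t(j)\in X\cap\mathcal F_t$. Its cost is

$$\sum_{i\in X}f_i+\sum_{j\in D}\Big(c(j,i_1(j))+\sum_{t=2}^k c(i_{t-1}(j),i_t(j))\Big).\tag{1}$$

We denote the minimum cost by $OPT$.

Throughout, sites and facilities are located at vertices of a connected undirected graph $G$ with positive edge lengths, and $c$ is the shortest path metric of $G$. Several of them may share a vertex. We put $N=|V(G)|+n+|\mathcal F|$. Running times omit polynomial factors in the bit length of the numbers.

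In general metrics the one-level problem is hard to approximate below $1.463\ldots$ [15], and this factor has recently been attained [5, 16, 21]. For arbitrary $k$, Aardal, Chudak, and Shmoys [1] obtained a factor of 3. Ageev [2] and Ageev, Ye, and Zhang [3] developed the *path reduction*, which treats a whole path through the $k$ levels as one facility and loses a factor of 3 in the connection cost. Zhang [24] obtained 1.77 for $k=2$, and Byrka and Rybicki [6] obtained factors that tend to 3 as $k$ grows. Under a standard complexity assumption, Krishnaswamy and Sviridenko [19] proved lower bounds of 1.539 for $k=2$ and 1.61 for unbounded $k$.

Supply chains run on transportation networks, so one would like to know whether these constant losses persist there. For one level they do not. Approximation schemes are known for doubling metrics [8], for minor-free graphs with uniform opening costs [9], and for planar graphs with arbitrary opening costs [11]. A quasi-polynomial scheme for minor-free graphs with arbitrary opening costs is given in [10]. For several levels, Gimadi [14] solved the problem exactly when $G$ is a path. We know of no earlier scheme on planar graphs for any $k\ge2$.

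Many levels cause a difficulty that small separators do not remove. Service paths can cross the same vertex at $k$ different stages. A direct dynamic program therefore stores $k$ distances per separator vertex and takes time exponential in $k$, even on trees. In Section 4 we show that a single cut vertex is enough to make the problem strongly NP-hard.

In this paper we show that near-optimal solutions can nevertheless be found for any number of levels.

First, we replace the path reduction by a *segment reduction*. It cuts the forest of service paths into segments, makes each site traverse whole segments, and replaces every segment by one from a precomputed list. It loses a factor of $1+\varepsilon$, and each site uses $O(\varepsilon^{-1}\log^2(2n))$ segments. This gives a quasi-polynomial scheme on graphs of bounded treewidth, and a randomized one on minor-free graphs.

Then we combine the segment reduction with a decomposition by cost scale. For fixed $r\ge4$ and $\varepsilon$ this gives our main result, a deterministic $(1+\varepsilon)$-approximation on $K_r$-minor-free graphs in time $2^{O(\min\{k,\log N\}^{r+3})}N^{O(1)}$. The degree of the polynomial depends on neither $k$ nor $\varepsilon$. In particular, the problem with unbounded $k$ is not APX-hard on these graphs unless NP has quasi-polynomial algorithms. We do not obtain polynomial time for all $k$.

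Several ingredients come from earlier work. Precomputing one path for each possible number of users is the idea of [2, 3]. Heavy paths are due to Sleator and Tarjan [23], and rounded distance labels on tree decompositions appear in [18]. Our penalties use a multilevel version of the Mettu–Plaxton radii [20], which serve a similar purpose for the one-level relaxation in [16]. The layering by cost scale follows [11] and Baker's method [4]. Deleting vertices to lower the treewidth in bounded-distance problems is related to [13].

## 2 The segment reduction algorithm

### 2.1 Definitions and notation

Logarithms are binary. Write $f(X)=\sum_{i\in X}f_i$. For a vertex $v$ and a path $p=(i_1,\dots,i_k)$ with $i_t\in\mathcal F_t$, put

$$c(p)=\sum_{t=2}^kc(i_{t-1},i_t),\qquad c(v,p)=c(v,i_1)+c(p).$$

Let $g_X(v)$ be the minimum of $c(v,p)$ over paths contained in $X$, or $\infty$ if there is none. Then $g_X(u)\le c(u,v)+g_X(v)$, and the best solution that opens $X$ costs $f(X)+\sum_jg_X(j)$.

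We always choose cheapest service paths so that two of them coincide once they meet. To do so, fix for each open facility below level $k$ one successor on a cheapest continuation. The service paths then form a forest rooted at level $k$.

**Definition.** For $0\le s\le t\le k$, a *link of type $(s,t)$* from a vertex $u$ to a vertex $v$ is a sequence

$$e=(u,i_{s+1},\dots,i_t,v),\qquad i_l\in\mathcal F_l.$$

Its *price* is $f(e)=f_{i_{s+1}}+\dots+f_{i_t}$. Its *length* $\ell(e)$ is the sum of the distances between consecutive terms. We write $s(e)=s$ and $t(e)=t$, and call $e$ *empty* if $s=t$.

A *route* from $u$ is a sequence of links $e_1,\dots,e_d$ in which $e_1$ starts at $u$, each later link starts where the previous one ends, and

$$s(e_1)=0,\qquad s(e_{l+1})\le t(e_l)\quad(1\le l<d),\qquad t(e_d)=k.$$

Thus a route may repeat levels but may not skip any.

**Lemma 1.** *If $X$ contains the facilities of a route from $u$, then $g_X(u)$ is at most the length of the route.*

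*Proof.* By induction on $l$, the concatenation of $e_1,\dots,e_l$ has a subsequence of facilities of levels $1,\dots,t(e_l)$. For the induction step, keep the first $s(e_l)$ facilities of the previous subsequence and append those of $e_l$. Now take $l=d$ and apply the triangle inequality. □

A *plan* for a set of sites $B$ is a rooted forest whose nodes are links, with a starting node for each $j\in B$, such that the path from this node to the root is a route from $j$. Different nodes may be copies of the same link. Nodes on no route are discarded. The *price* of a plan is the sum of the prices of its nodes. Its *cost* is its price plus the total length of its $|B|$ routes. Its *depth* is the largest number of links in a route.

For each pair of ends, each type, and each $W\in\{1,\dots,n\}$, fix a link that minimizes $f(e)+W\ell(e)$. We call these links *standard*. There are polynomially many of them, and each is found by a shortest path computation in a layered graph. Every empty link is standard.

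**Lemma 2.** *The links of a plan can be replaced by standard links with the same ends and types without increasing its cost.*

*Proof.* A node $e$ that lies on $W$ routes contributes exactly $f(e)+W\ell(e)$ to the cost. □

### 2.2 Segment reduction

The following theorem needs no assumption on $G$.

**Theorem 1.** *Let $X\subseteq\mathcal F$ and $B\subseteq D$ satisfy $g_X(j)\le U$ for all $j\in B$. For any $\mu>0$ and $0<\varepsilon\le1$, there is a plan for $B$ such that*

(i) *its price is at most $f(X)$;*

(ii) *the route of each $j\in B$ has length at most $g_X(j)+\varepsilon(g_X(j)+\mu)$;*

(iii) *its depth is at most $1+\min\{k,\ 3\varepsilon^{-1}\log(2n)\log(2+U/\mu)\}$.*

*Proof.* Consider the forest of service paths of $B$, with arcs directed towards level $k$. Let $d(i)$ be the length of the path in this forest from $i$ to its root. Put $\eta=\varepsilon/(2\log(2n))$, and define the *class* of $i$ as

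$$\big\lfloor\log_{1+\eta}(1+d(i)/\mu)\big\rfloor .$$

Among the arcs entering a facility, call one that carries the most sites *heavy*, and call the others *light*. The number of sites using a facility at least doubles across a light arc. Hence a service path has at most $\log n$ light arcs.

Delete the light arcs and the arcs joining different classes. What remains is a family of disjoint directed paths, which we call *segments*.

Let $S=(i_{s+1},\dots,i_t)$ be a segment. If $t<k$, let $S'$ be the segment containing the successor of $i_t$, and let $v$ be the first facility of $S'$. If $t=k$, let $v=i_t$. Represent $S$ by the link that starts at the location of $i_{s+1}$, passes through the facilities of $S$, and ends at the location of $v$. For $t<k$, its parent is the link of $S'$. This is admissible because $S'$ contains a facility of level $t+1$, so its type $(s',t')$ has $s'\le t<t'$.

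Give each $j\in B$ an empty link of type $(0,0)$ from $j$ to $i_1(j)$. Its parent is the link of the segment that begins at $i_1(j)$. We obtain a plan, and (i) holds because the segments are disjoint.

To prove (ii), suppose that the service path of $j$ enters a segment at $b$, and let $a$ be the first facility of that segment. The route goes to $a$ and traverses the entire segment. By the triangle inequality, this adds at most $2(d(a)-d(b))$ to the length. Since $a$ and $b$ have the same class,

$$d(a)-d(b)\le\eta(d(b)+\mu)\le\eta(g_X(j)+\mu).$$

If $a\ne b$, the heavy arc entering $b$ lies in the segment, so $j$ has arrived by a light arc. This happens at most $\log n$ times. The total increase is therefore at most $2\eta\log n\,(g_X(j)+\mu)$, which gives (ii).

Finally, the class never increases along a service path. Since $\log(1+\eta)\ge\eta$, it changes at most $\eta^{-1}\log(1+U/\mu)$ times. Thus the path meets at most

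$$1+\log n+\eta^{-1}\log(1+U/\mu)\le3\varepsilon^{-1}\log(2n)\log(2+U/\mu)$$

segments. It also meets at most $k$ segments. Counting the initial link gives (iii). □

### 2.3 Labelings

We search for plans by dynamic programming. For each vertex and each of a few length budgets, we record how many levels must already have been passed to finish within that budget.

Let $H$ be an auxiliary graph with $V(H)\subseteq V(G)$. An *$H$-link* is a link whose ends are equal or adjacent vertices of $H$. Its length is still measured by $c$. Let $B$ be a set of sites located at vertices of $H$, with penalties $\pi(j)\in[0,\infty]$. Let $\Gamma$ be a finite set of nonnegative numbers containing 0.

**Definition.** A *labeling* assigns a label $x(v,a)\in\{0,\dots,k\}$ to each pair $(v,a)\in V(H)\times\Gamma$. For each pair with $x(v,a)<k$, it also chooses a standard $H$-link $e$ from $v$ to some $v'$, and a number $a'\in\Gamma$, such that

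$$a'<a,\qquad a'+\ell(e)\le a,\qquad s(e)\le x(v,a),\qquad x(v',a')\le t(e).\tag{2}$$

Its *value* is the sum of the prices of the chosen links plus

$$\sum_{j\in B}\min\big(\{\pi(j)\}\cup\{a\in\Gamma:x(j,a)=0\}\big).$$

Given a plan, define *rounded lengths* starting from the roots. The number $a(e)$ is the least element of $\Gamma$ strictly greater than $\ell(e)+a(e')$, where $e'$ is the parent of $e$. For a root we use 0 in place of $a(e')$. If there is no such element, then $a(e)=\infty$. Let $a_j$ be the rounded length of the starting node of $j$, or $\infty$ if the plan does not serve $j$.

**Lemma 3.**

(i) *If $X$ is the set of facilities on the links chosen by a labeling, then $f(X)+\sum_{j\in B}\min\{\pi(j),g_X(j)\}$ is at most the value of the labeling.*

(ii) *For every plan of standard $H$-links for a subset of $B$, some labeling has value at most the price of the plan plus $\sum_{j\in B}\min\{\pi(j),a_j\}$.*

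(iii) *If $H$ has treewidth less than $w$, a labeling of minimum value can be found in time $(k+1)^{O(w|\Gamma|)}N^{O(1)}$.*

*Proof.* (i) Suppose that $x(j,a)=0$, and follow the chosen links from $(j,a)$. The budget strictly decreases, so we reach a pair with label $k$. By (2), the links followed form a route of length at most $a$. Now apply Lemma 1.

(ii) Let $x(v,a)$ be the minimum of $s(e)$ over the nodes $e$ that start at $v$ and have $a(e)\le a$. If there is no such node, put $x(v,a)=k$. Suppose that $x(v,a)<k$, and take a minimizing node $e$.

If $a(e)=a$, choose $e$, and let $a'$ be the rounded length of its parent, or 0 for a root. If $a(e)<a$, choose the empty link of type $(s(e),s(e))$ from $v$ to itself, and let $a'=a(e)$. In both cases (2) holds. Each node is paid for at most once, and $x(j,a_j)=0$ whenever $a_j$ is finite.

(iii) Compute a nice tree decomposition of width $O(w)$ in time $2^{O(w)}N^{O(1)}$ [22]. A state of a bag specifies, for each vertex $v$ in the bag and each $a\in\Gamma$, the label $x(v,a)$ and a mark telling whether the link of $(v,a)$ has been chosen.

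A link can be chosen and paid for in any bag that contains both of its ends, since (2) can be checked there. When $v$ is forgotten, we require a mark on each of its pairs with label below $k$, and add the terms of the sites at $v$. At a join node the labels must agree, and the marks are combined by disjoint union. There are $(2k+2)^{O(w|\Gamma|)}$ states per bag, which gives the bound. □

### 2.4 Algorithm Segment&Label

Our first algorithm finds a labeling of minimum value for a suitable $H$ and $\Gamma$, and opens the facilities on its links.

**Theorem 2.** *Let $0<\varepsilon\le1$. On graphs of treewidth less than $w$, for any $k$, a solution of cost at most $(1+\varepsilon)OPT$ can be found in time $2^{O(w\varepsilon^{-2}\log^5N)}$.*

*Proof.* Use [3] to find a solution of cost $U\le4\,OPT$. We may assume $U>0$. Put $\mu=U/n$. Theorem 1, applied to an optimal solution, gives a plan for $D$ of cost at most $OPT+2\varepsilon U\le3U$. Let $L=O(\varepsilon^{-1}\log^2N)$ be the bound it gives on the depth.

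By recursively removing balanced separators, we compute a rooted tree on $V(G)$ of depth $O(w\log N)$ in which every edge of $G$ joins an ancestor to a descendant. Let $H$ join all ancestor–descendant pairs. Its treewidth is $O(w\log N)$.

Expand each link into a walk in $G$ along shortest paths. Since the walk is connected, one of its vertices is an ancestor of all the others. Splitting the link at this vertex gives two $H$-links with the same total price and length. By Lemma 2, we obtain a plan of standard $H$-links of depth at most $2L$ and no greater cost. Let $\ell_j\le3U$ be the length of the route of $j$ in this plan.

Put $\eta=\varepsilon/(2L)$. Let $\Gamma$ consist of the numbers $\mu((1+\eta)^b-1)$, $b=0,1,\dots$, up to the first one that exceeds $12U$. Rounding a number $y$ upward in this sequence multiplies $y+\mu$ by at most $1+\eta$. Hence

$$a_j+\mu\le(1+\eta)^{2L}(\ell_j+\mu)\le(1+2\varepsilon)(\ell_j+\mu)\le12U.$$

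In particular, the rounding never leaves $\Gamma$. Lemma 3 with infinite penalties now yields a solution of cost at most

$$OPT+2\varepsilon U+2\varepsilon(3U+n\mu)\le(1+40\varepsilon)OPT.$$

Since $|\Gamma|=O(\varepsilon^{-2}\log^3N)$ and $k\le N$, the running time is as stated. It remains to replace $\varepsilon$ by $\varepsilon/40$. □

Cohen-Addad, Le, Pilipczuk, and Pilipczuk [10] proved the following. For fixed $r$, a $K_r$-minor-free graph on at most $N$ vertices with aspect ratio $\Delta$ embeds, in randomized polynomial time, into a graph of treewidth polynomial in $1/\varepsilon$, $\log N$ and $\log\Delta$. No distance decreases, and each grows by a factor of at most $1+\varepsilon$ in expectation.

**Corollary 1.** *Fix $r$ and let $0<\varepsilon\le1$. On $K_r$-minor-free graphs, for any $k$, a randomized algorithm finds a solution of expected cost at most $(1+\varepsilon)OPT$ in time $2^{(\varepsilon^{-1}\log N)^{O(1)}}$.*

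*Proof.* With $U$ as above, clip all edge lengths to the interval $[\varepsilon U/N^3,2U]$. The service paths traverse fewer than $N^3$ edges in total, so the optimum grows by at most $\varepsilon U$. The aspect ratio is now polynomial in $N/\varepsilon$.

Embed the graph and apply Theorem 2. Since (1) is linear in the distances, the resulting solution has expected cost $(1+O(\varepsilon))OPT$ under the clipped lengths. If its clipped cost is below $2U$, it uses no shortened edge, so its true cost is no greater. Otherwise return the solution of cost $U$. Finally, rescale $\varepsilon$. □

## 3 The deterministic scheme for minor-free networks

Corollary 1 is randomized, and it takes quasi-polynomial time even for two levels. In this section we remove both drawbacks, at the expense of a worse dependence on $\varepsilon$.

### 3.1 Definitions and high level description

For a vertex $u$ and $1\le W\le n$, let $D_W(u)$ be a set of $W$ sites nearest to $u$. Define

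$$\rho(u)=\min_{p,W}\ \max\Big\{\max_{j\in D_W(u)}c(u,j),\ \ c(u,p)+\frac{f(p)}W\Big\},\qquad \pi(v)=\min_{u\in V(G)}\{c(v,u)+3\rho(u)\},$$

where $p$ ranges over paths through all $k$ levels. Both functions can be computed in polynomial time by shortest paths, and $\pi(u)\le c(u,v)+\pi(v)$ for all $u,v$. For $B\subseteq D$ and any $X\subseteq\mathcal F$, put

$$\pi(B)=\sum_{j\in B}\pi(j),\qquad \Phi_B(X)=f(X)+\sum_{j\in B}\min\{\pi(j),g_X(j)\}.$$

Let $\Phi_B^*$ be the minimum of $\Phi_B$. Thus a site may pay a penalty instead of being served. We will see that the penalties add up to $O(OPT)$, so we can afford to give up on a small fraction of the sites. They are also large enough to pay for serving these sites afterwards.

Let $0<\varepsilon\le1$, $q=\lceil162/\varepsilon\rceil$ and $\Lambda=(2q)^q$. The *scale* of a site with $\pi(j)>0$ is $\lfloor\log_{2q}\pi(j)\rfloor$. Group the sites by their scale modulo $q$, and take a group of least total penalty. Let $D_0$ consist of this group and the sites with zero penalty. Then

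$$\pi(D_0)\le\pi(D)/q.\tag{3}$$

The other sites fall into *bands*, each made of $q-1$ consecutive scales. Penalties in one band differ by a factor of at most $\Lambda$. Penalties in different bands differ by a factor of more than $2q$. The algorithm treats the bands independently and then repairs the union of their solutions.

### 3.2 Algorithm Split&Label

**Algorithm Split&Label:**

**Input:** An instance of $k$-LFLP on a $K_r$-minor-free graph, and $\varepsilon$.

**Output:** A set $X$ of open facilities.

1. Compute $\rho$, $\pi$ and the bands.
2. For each band $B$, find a set $X_B$ by Lemma 6 below. Put $X:=\bigcup_BX_B$.
3. Scan the vertices $u$ in nondecreasing order of $\rho(u)$. If $g_X(u)>3\rho(u)$, add to $X$ the facilities of a path $p$ that attains $\rho(u)$.

Our main result is the following.

**Theorem 3.** *Fix $r\ge4$ and $0<\varepsilon\le1$, and let $\kappa=\min\{k,\log N\}$. On $K_r$-minor-free graphs, Split&Label returns a solution of cost at most $(1+\varepsilon)OPT$ in time $2^{O(\kappa^{r+3})}N^{O(1)}$. The first hidden constant depends on $r$ and $\varepsilon$, and the second only on $r$.*

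**Corollary 2.** *For fixed $r\ge4$, $k$-LFLP on $K_r$-minor-free graphs has a polynomial time approximation scheme whenever $k=O((\log N)^{1/(r+3)})$, and in particular for every fixed $k$.* □

The proof rests on three lemmas.

**Lemma 4.** *We have $\pi(D)\le27\,OPT$. Moreover, Step 3 turns any set $X$ into a feasible solution of cost at most $\Phi_D(X)$.*

**Lemma 5.** *The sum of $\Phi_B^*$ over all bands is at most $OPT+\pi(D)/q$.*

**Lemma 6.** *If $G$ is $K_r$-minor-free, then for each band $B$ a set $X_B$ with $\Phi_B(X_B)\le\Phi_B^*+4\pi(B)/q$ can be found within the time bound of Theorem 3.*

*Proof of Theorem 3.* By (3) and the three lemmas, the output costs at most

$$\pi(D_0)+\sum_B\Phi_B(X_B)\le OPT+\frac{6\pi(D)}q\le\Big(1+\frac{162}q\Big)OPT.$$

There are at most $n$ nonempty bands, and Steps 1 and 3 take polynomial time. □

*Proof of Lemma 4.* We begin with the path reduction of [2, 3]. In each tree of an optimal solution $X^*$, take a service path $p$ with least $c(p)$, and let $D_p$ be the set of sites served by the tree. Going through the root shows that

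$$c(j,p)\le g_{X^*}(j)+2c(p)\le3g_{X^*}(j)\qquad(j\in D_p).$$

The chosen paths are disjoint. Hence the averages

$$A_p=\frac1{|D_p|}\Big(f(p)+\sum_{j\in D_p}c(j,p)\Big)$$

satisfy $\sum_p|D_p|A_p\le3\,OPT$.

At least $W=\lceil|D_p|/2\rceil$ sites $j'\in D_p$ have $c(j',p)\le2A_p$. Each of them lies within distance $c(j,p)+2A_p$ of any $j\in D_p$. Also $f(p)/W\le2A_p$. Therefore $\rho(j)\le c(j,p)+2A_p$, and

$$\pi(D)\le3\sum_{j\in D}\rho(j)\le9\sum_p|D_p|A_p\le27\,OPT.$$

Now consider Step 3. Once $u$ has been scanned, $g_X(u)\le3\rho(u)$. So at the end $g_X\le\pi$ everywhere, and $X$ is feasible with cost $\Phi_D(X)$. It remains to show that no addition increases $\Phi_D$.

Suppose that $p$ is added at $u$, and let $(p,W)$ attain $\rho(u)$. If $\rho(u)=0$, then $f(p)=0$ and the claim is clear. Otherwise let $j\in D_W(u)$. Before the addition,

$$g_X(j)\ge g_X(u)-\rho(u)>2\rho(u).$$

We also have $\pi(j)>2\rho(u)$. Indeed, if $c(j,u')+3\rho(u')\le2\rho(u)$, then $\rho(u')<\rho(u)$. So $u'$ has already been scanned, which gives $g_X(j)\le2\rho(u)$, a contradiction.

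After the addition,

$$g_X(j)\le c(j,u)+c(u,p)\le2\rho(u)-f(p)/W.$$

Thus $W$ terms of $\Phi_D$ each fall by at least $f(p)/W$, which pays for $p$. □

*Proof of Lemma 5.* Let $C_j$ be the connection cost of $j$ in an optimal solution. Call $j$ *regular* if $C_j\le\pi(j)$ and every facility $i$ on its service path has $\pi(i)\ge\pi(j)/q$. Every such facility is within distance $C_j$ of $j$. Hence a site that is not regular satisfies

$$\pi(j)\le C_j+\pi(j)/q,$$

while a regular site uses only facilities with

$$\pi(j)/q\le\pi(i)\le2\pi(j).$$

For sites of different bands these ranges are disjoint. For each band, open the service paths of its regular sites and charge the other sites their penalties. No facility is paid for twice, and the bound follows. □

### 3.3 Solving one band

We use three known facts about $K_r$-minor-free graphs with fixed $r\ge4$. Their proofs are polynomial time constructions. All constants in them depend only on $r$.

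**Fact A** ([7, Definition 1.1 and Theorem 1.2]). *There is an integer $\beta$ with the following property. For every $\delta>0$, the vertices of an edge-weighted $K_r$-minor-free graph can be partitioned into connected clusters of diameter at most $\delta$. In the graph obtained by contracting the clusters, the clusters of any two vertices $u,v$ are joined by a path of at most $\beta\lceil c(u,v)/\delta\rceil$ edges, and all clusters on this path meet a shortest $u$–$v$ path.*

**Fact B** ([12]). *For every $m\ge2$, the vertices of a $K_r$-minor-free graph can be partitioned into $m$ sets such that deleting any one of them leaves treewidth $O(m)$.*

Given a linear order of the vertices of a graph, let $R_h(v)$ be the set of vertices $z$ such that $z$ is the least vertex of some $v$–$z$ path with at most $h$ edges. In particular, $v\in R_h(v)$.

**Fact C** ([17]). *For every $h\ge1$, a $K_r$-minor-free graph has an order in which $|R_h(v)|=O(h^{r-1})$ for all $v$.*

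*Proof of Lemma 6.* Rescale all lengths and costs so that $1\le\pi(j)\le\Lambda$ for $j\in B$. Put

$$L=1+\min\{k,\lceil3q\log(2n)\log(2+\Lambda)\rceil\},\qquad\delta=\frac1{9qL},\qquad h=\frac{5\beta\Lambda}\delta,\qquad m=qL(h+1).$$

*The algorithm.* Apply Fact A and choose a *center* in each cluster. Let $\bar v$ be the center of the cluster of $v$. We regard the contracted graph $\bar G$ as a graph on the centers. It is $K_r$-minor-free. Partition its vertices into $m$ sets by Fact B.

For each of these sets $Z$, order $\bar G-Z$ by Fact C and compute the sets $R_h(v)$ in $\bar G-Z$. Let $H_Z$ be the graph on all centers that joins each $v\notin Z$ to the other members of $R_h(v)$. Move each $j\in B$ to $\bar j$, keeping its penalty. Find a labeling of minimum value for $H_Z$ and $\Gamma=\{0,\delta,2\delta,\dots,\Lambda\}$. Let $X_B$ be the set of facilities used by the best of these $m$ labelings.

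*Running time.* Take a tree decomposition of $\bar G-Z$ of width $O(m)$, and replace each vertex $v$ in each bag by $R_h(v)$. For any $z$, the set $\{v:z\in R_h(v)\}$ is connected in $\bar G-Z$, because it contains all vertices of the witnessing paths. Hence the bags that now contain $z$ form a subtree. Every edge of $H_Z$ lies in a bag, and the vertices of $Z$ are isolated in $H_Z$. So $H_Z$ has treewidth $O(mh^{r-1})$.

For fixed $r$ and $\varepsilon$, the numbers $L$, $h$, $|\Gamma|$ and $\log(k+1)$ are $O(\kappa)$, and $m=O(\kappa^2)$. Lemma 3(iii) gives the time bound.

*A shallow plan.* Let $X^*$ minimize $\Phi_B$, and let $B^*=\{j\in B:g_{X^*}(j)\le\pi(j)\}$. Apply Theorem 1 to $X^*$ and $B^*$ with $U=\Lambda$, $\mu=1$ and accuracy $1/q$. We obtain a plan of depth at most $L$ and price at most $f(X^*)$. The route of $j$ has length at most

$$g_{X^*}(j)+2\pi(j)/q\le2\Lambda.\tag{4}$$

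*Shadows.* We claim that each link $e=(y_0,\dots,y_l)$ of this plan has a *shadow*. This is a walk in $\bar G$ from $\bar y_0$ to $\bar y_l$ with at most $h$ edges, any one center of which can be inserted between two consecutive terms of $e$ at an extra length of at most $4\delta$.

Choose checkpoints along $e$, starting with $y_0$. The checkpoint after $y_a$ is the first $y_b$ whose distance from $y_a$ along $e$ exceeds $\delta$, or $y_l$ if there is none. There are at most $\ell(e)/\delta+1$ pairs of consecutive checkpoints. Concatenate the paths that Fact A gives for these pairs. By (4), the resulting walk has at most $\beta(2\ell(e)/\delta+1)\le h$ edges.

Let $z$ be a center on the part of the walk that belongs to the pair $y_a,y_b$. Its cluster meets a shortest $y_a$–$y_b$ path, and $c(y_a,y_{b-1})\le\delta$. Therefore

$$c(y_{b-1},z)+c(z,y_b)\le\delta+c(y_a,y_b)+2\delta\le c(y_{b-1},y_b)+4\delta,$$

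which proves the claim.

*Choosing $Z$.* The shadows along one route contain at most $L(h+1)=m/q$ centers. By averaging, there is a set $Z$ such that the sites whose shadows meet $Z$ have total penalty at most $\pi(B)/q$. Remove these sites from the plan, together with the nodes that are no longer used.

Every remaining link has its shadow in $\bar G-Z$. Suppose that it goes from $u$ to $v$, and let $z$ be the least center of its shadow. Then $z\in R_h(\bar u)\cap R_h(\bar v)$. Insert $z$, split the link there, and move its ends to $\bar u$ and $\bar v$. This gives two $H_Z$-links with the same total price and a total length greater by at most $6\delta$.

We now have a plan of $H_Z$-links for the remaining sites, placed at their centers, of depth at most $2L$. Make its links standard by Lemma 2, and let $\ell_j$ be the resulting route lengths.

*The value.* Rounding adds at most $\delta$ per link. If it leaves $\Gamma$, then $\ell_j+2L\delta>\Lambda\ge\pi(j)$. In either case

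$$\min\{\pi(j),a_j\}\le\ell_j+2L\delta.$$

By (4) and Lemma 3(ii), some labeling for $H_Z$ has value at most

$$\Phi_B^*+\frac{2\pi(B)}q+\frac{\pi(B)}q+(6L+2L)\delta|B|.$$

Apply Lemma 3(i) and move the sites back, which adds at most $\delta|B|$. Since $(8L+1)\delta\le1/q$ and $|B|\le\pi(B)$, we obtain $\Phi_B(X_B)\le\Phi_B^*+4\pi(B)/q$. □

## 4 Hardness on stars

On paths, $k$-LFLP is solvable in polynomial time for arbitrary $k$ [14]. We show that this does not extend to trees unless P = NP.

**Theorem 4.** *When $k$ is part of the input, $k$-LFLP is strongly NP-hard even if $G$ is a star. Hence it has no fully polynomial approximation scheme on stars unless P = NP.*

*Proof.* We reduce from Vertex Cover. Take a graph with vertices $1,\dots,k$, edge set $E$ and minimum cover size $\tau$. We may assume that vertex 1 is isolated. For $e\in E$, let $\chi_e(a)=0$ if $a\in e$ and $\chi_e(a)=1$ otherwise. Put $M=(|E|+1)k$ and $T=M+2(k-1)$. The star has two kinds of leaves.

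1. For each vertex $a$ there is a leaf $u_a$ at distance $2(k-a)+1$ from the center. It holds one facility on each of the levels $a,\dots,k$. The facility on level $a$ costs 1, and the others are free.
2. For each edge $e$ there is a leaf $v_e$ at distance $M$ from the center. It holds one demand site and one facility on each level $t\le k-1$, of cost $2+\chi_e(t+1)-\chi_e(t)$.

The first $t$ facilities at $v_e$ cost $2t+\chi_e(t+1)-1$ in total. Suppose that the site at $v_e$ uses them and takes its facility of level $t+1$ at $u_a$, so that $a\le t+1$. The cost of these $t$ facilities plus the distance from $v_e$ to $u_a$ is

$$T+2(t+1-a)+\chi_e(t+1).\tag{5}$$

This equals $T$ if $a=t+1$ and $a\in e$. Otherwise it is at least $T+1$.

We claim that $OPT=|E|T+\tau$. Given a minimum cover, let the site of each edge $e$ pick a covering vertex $a$. It passes the levels below $a$ at $v_e$ and the others at $u_a$. This solution costs $|E|T+\tau$.

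Conversely, consider an optimal solution. Every service path ends at a vertex leaf, so every site pays at least $M$ for its connection. A site that visits an edge leaf after leaving its own pays at least $3M$. The total would then be at least $(|E|+2)M>|E|T+k$, which is impossible. Hence the facilities at $v_e$ serve only the site of $e$, and (5) is a lower bound on their cost plus that site's connection cost.

Let $S$ be the set of vertices $a$ whose level-$a$ facility at $u_a$ is open, and let $b$ be the number of edges not covered by $S$. By (5), the solution costs at least $|E|T+|S|+b\ge|E|T+\tau$. This proves the claim. All numbers in the construction are polynomially bounded integers. □

We close with the case that remains open. For unbounded $k$, our plans have logarithmic depth even within one band, and this makes the dynamic program quasi-polynomial. We do not know whether a polynomial time approximation scheme exists for all $k$, even on trees.

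## References

[1] K. Aardal, F. A. Chudak and D. B. Shmoys, "A 3-approximation algorithm for the k-level uncapacitated facility location problem," *Information Processing Letters* 72 (1999), 161–167.

[2] A. A. Ageev, "Improved approximation algorithms for multilevel facility location problems," *Operations Research Letters* 30 (2002), 327–332.

[3] A. Ageev, Y. Ye and J. Zhang, "Improved combinatorial approximation algorithms for the k-level facility location problem," *SIAM Journal on Discrete Mathematics* 18 (2004), 207–217.

[4] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM* 41 (1994), 153–180.

[5] J. Byrka, Y. Guo, Y. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang, "Iterative randomized rounding for k-median in general and Euclidean metrics," arXiv:2610.31229, 2026.

[6] J. Byrka and B. Rybicki, "Improved LP-rounding approximation algorithm for k-level uncapacitated facility location," *ICALP 2012*.

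[7] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon and C. Than, "Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more," *SODA 2024*; arXiv:2308.00555.

[8] V. Cohen-Addad, A. E. Feldmann and D. Saulpic, "Near-linear time approximation schemes for clustering in doubling metrics," *FOCS 2019*; arXiv:1812.08664.

[9] V. Cohen-Addad, P. N. Klein and C. Mathieu, "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," *FOCS 2016*; arXiv:1603.09535.

[10] V. Cohen-Addad, H. Le, Ma. Pilipczuk and Mi. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," *FOCS 2023*; arXiv:2304.07268.

[11] V. Cohen-Addad, Ma. Pilipczuk and Mi. Pilipczuk, "A polynomial-time approximation scheme for facility location on planar graphs," *FOCS 2019*; arXiv:1904.10680.

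[12] E. D. Demaine, M. Hajiaghayi and K. Kawarabayashi, "Algorithmic graph minor theory: decomposition, approximation, and coloring," *FOCS 2005*.

[13] Z. Dvořák and A. Lahiri, "Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs," *ESA 2021*.

[14] E. Kh. Gimadi, "Exact algorithms for some multi-level location problems on a chain and a tree," *Operations Research Proceedings 1996*, Springer, 1997.

[15] S. Guha and S. Khuller, "Greedy strikes back: improved facility location algorithms," *Journal of Algorithms* 31 (1999), 228–248.

[16] M. Hajiaghayi, M. Mahdian and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

[17] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich and S. Siebertz, "On the generalised colouring numbers of graphs that exclude a fixed minor," *European Journal of Combinatorics* 66 (2017), 129–144.

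[18] I. Katsikarelis, M. Lampis and V. Th. Paschos, "Structural parameters, tight bounds, and approximation for (k,r)-center," *Discrete Applied Mathematics* 264 (2019), 90–117.

[19] R. Krishnaswamy and M. Sviridenko, "Inapproximability of the multi-level uncapacitated facility location problem," *SODA 2012*.

[20] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM Journal on Computing* 32 (2003), 816–832.

[21] OpenAI, "The approximation threshold for metric k-median," preprint, github.com/openai/math, 2026.

[22] N. Robertson and P. D. Seymour, "Graph minors XIII: the disjoint paths problem," *Journal of Combinatorial Theory, Series B* 63 (1995), 65–110.

[23] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences* 26 (1983), 362–391.

[24] J. Zhang, "Approximating the two-level facility location problem via a quasi-greedy approach," *Mathematical Programming* 108 (2006), 159–176.
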